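# A sharp bound on the cost of reversing the direction of travel in minimum-time velocity planning with convex acceleration limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle whose acceleration and braking limits differ can need different minimum times to travel the same path in the two directions. We bound their ratio for rest-to-rest motions and for periodic laps, under arbitrary speed limits. Suppose that the admissible tangential and normal accelerations form a fixed compact convex set, symmetric between left and right turns, with the origin in its interior. Then the ratio never exceeds
$$\Big(4\cos\tfrac{2\pi}{9}+3\Big)\sqrt{4\cos\tfrac{2\pi}{9}-3}=1.5362\ldots,$$
and this value is attained. The bound extends to convex speed-dependent constraints combined with a nonincreasing engine curve, provided that the greatest acceleration is available at rest and the vehicle can always brake as hard as it can accelerate. For separate constant bounds on the two accelerations, we find the exact worst-case ratio of each vehicle. It is less than $\sqrt2$.

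## 1 Introduction

A common way to plan the motion of a car-like vehicle is to choose a path first, and then compute the fastest admissible speed law along it. Let $w(s)$ be the squared speed at arc length $s\in[0,s_f]$ and let $k(s)$ be the curvature. With constant acceleration limits, the second step consists in minimizing the travel time
$$\Psi(w)=\int_0^{s_f}w(s)^{-1/2}\,ds$$
subject to boundary conditions and
$$0\le w\le\mu^+,\qquad -q\le w'\le p,\qquad |k|\,w\le\beta. \tag{1}$$

The computation of the optimal speed law is well understood. Phase-plane methods go back to [1]. Reference [11] treats a vehicle with an acceleration envelope, [5, 12] give convex formulations, and [3, 7] solve discretized problems in two sweeps. Consolini, Laurini, Locatelli and Minari [2] show that the feasible set of (1) is a lattice whose greatest element is optimal. They express this element as
$$w^*(s)=\inf_y\{\mu(y)+A(y,s)\}, \tag{2}$$
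where $\mu$ is the minimum of $\mu^+$ and $\beta/|k|$. Here $A(y,s)=p(s-y)$ for $y\le s$, and $A(y,s)=q(y-s)$ for $y\ge s$. Reference [10] proves the existence of a greatest element for speed-dependent bounds.

As noted in [2], $A$ is a hemi-metric. It is not symmetric unless $p=q$, and traveling the path in the opposite direction exchanges its arguments. This suggests the question addressed here:

*How much longer can the way back take?*

The immediate answer comes from uniform time scaling [4]. If $q\ge p$, the profile $(p/q)w$ can be followed in the opposite direction, so the ratio of the two times is at most $\sqrt{q/p}$. This estimate is unbounded over the class of vehicles. We show that the true ratio is bounded by a small absolute constant, even when the two components of the acceleration share a convex constraint. We know of no earlier bound that is independent of the vehicle.

**Statement of contribution.** The results concern rest-to-rest motions and periodic laps. The speed limit may depend on position, while the acceleration limits may not, and left and right turns are treated alike.

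- For fixed convex acceleration diagrams (Definition 2.1), the largest possible ratio is $1.5362\ldots$ (parts *i.* and *ii.* of Theorem 3.1).
- For constraints (1), the largest ratio is exactly $\sqrt{2\max\{p,q\}/(p+q)}$ (part *iv.* of Theorem 3.1).
- The bound $1.5362\ldots$ also holds under the speed-dependent assumptions of Definition 2.2. These cover a friction circle with limited power, drag and downforce (Theorem 3.2).

The proofs turn a given speed law into one for the opposite direction, by a variant of the backward operator of [2]. We estimate its travel time with explicit verification functions, a method familiar from dynamic programming and from Burkholder's approach to sharp inequalities (see [6]). For constraints (1), we use the interval decomposition of Riesz's rising sun lemma [8].

*Notation:* We set $I=[0,s_f]$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and "a.e." stands for "almost everywhere". We write $\mathcal W$ for the set of Lipschitz functions $w:I\to[0,\infty)$ with $w(0)=w(s_f)$. We often use the fact that two Lipschitz functions have the same derivative a.e. on the set where they coincide.

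*Paper organization:* Section 2 defines the two minimum times and Section 3 states the results. Section 4 contains the extremal examples and discusses the assumptions. The proofs are in Section 5.

## 2 Problem formulation

A *road* consists of a length $s_f>0$, a measurable signed curvature $k:I\to\mathbb R$, and a bound $\mu^+:I\to[0,\infty]$ on the squared speed. Along a profile $w$, the tangential acceleration is $w'/2$ and the normal acceleration is $kw$.

**Definition 2.1.** A *diagram* is a compact convex set $K\subset\mathbb R^2$, with the origin in its interior, such that $(u,n)\in K$ implies $(u,-n)\in K$. We set
$$p=\max_K u,\qquad q=-\min_K u,\qquad \beta=\max_K n.$$

By symmetry and convexity, $(p,0)$ and $(-q,0)$ belong to $K$. Constraints (1) correspond to the rectangle $K=[-q,p]\times[-\beta,\beta]$. The minimum time, possibly infinite, is
$$T=\inf\{\Psi(w):\ w\in\mathcal W,\ w\le\mu^+,\ (w',kw)\in K\text{ a.e.}\}. \tag{3}$$
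If $\mu^+(0)=0$, this is the rest-to-rest problem. On a closed path, (3) also describes a periodic lap.

Now let the vehicle turn around and travel the same road from $s_f$ to $0$. Denote by $\phi(s)$ its squared speed at the point with the original coordinate $s$. Both the derivative and the curvature change sign. Since $K$ is symmetric in $n$, the minimum return time is
$$T^R=\inf\{\Psi(\phi):\ \phi\in\mathcal W,\ \phi\le\mu^+,\ (-\phi',k\phi)\in K\text{ a.e.}\}. \tag{4}$$

We will use the following *mirror symmetry*. Replacing $s$ by $s_f-s$ and $K$ by $\{(-u,n):(u,n)\in K\}$ leaves both $T$ and $T^R$ unchanged, and exchanges $p$ and $q$.

We also consider limits that vary with the speed.

**Definition 2.2.** A *speed-dependent vehicle* consists of a convex set $\mathcal K\subset[0,\infty)\times\mathbb R^2$ and a nonincreasing Lipschitz function $P:[0,\infty)\to[0,\infty)$, the engine curve, such that:

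- (a) $(w,u,n)\in\mathcal K$ implies $(w,u,-n)\in\mathcal K$;
- (b) $(0,P(0),0)\in\mathcal K$;
- (c) $(w,u,n)\in\mathcal K$ and $u>0$ imply $(w,-u,n)\in\mathcal K$.

For such a vehicle, the acceleration constraints in (3) and (4) are replaced, respectively, by
$$(w,w',kw)\in\mathcal K,\quad w'\le P(w)\qquad\text{and}\qquad(\phi,-\phi',k\phi)\in\mathcal K,\quad-\phi'\le P(\phi).$$
Condition (b) says that the greatest acceleration is available at rest. Condition (c) says that the vehicle can brake as hard as it can accelerate. The function $P$ need not be concave, so these problems need not be convex.

## 3 Main Results

Define
$$g(r)=\sqrt r+(1-r)\sqrt{\frac2{1+r}},\qquad C=\max_{0\le r\le1}g(r).$$
By Proposition 5.1, the maximum is attained at $r_*=4\cos\frac{2\pi}9-3$, and
$$C=(6+r_*)\sqrt{r_*}=1.5362\ldots$$

The construction behind the results is the following. Let $w$ be feasible for (3), and suppose that the returning vehicle passes a point with squared speed $\phi=rw$, where $r\le1$. By convexity,
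$$(1-r)(p,0)+r(w',kw)=\big((1-r)p+rw',\;k\phi\big)\in K.$$
So the rate $-\phi'=(1-r)p+rw'$ is available, whatever the curvature and the shape of $K$. This leads to the *reversal equation*
$$-\phi'=\begin{cases}\big(1-\frac\phi w\big)p+\frac\phi w\,w', & \text{if }\phi<w,\\[2pt] w'\wedge(-w'), & \text{if }\phi=w,\end{cases}\qquad \phi(0)=\phi(s_f). \tag{5}$$
It gives a feasible return profile when the vehicle can brake as hard as it can accelerate. For the other diagrams we use either its mirror image or the meet of two similar solutions, one computed backward and one forward.

**Theorem 3.1.** *Let $K$ be a diagram. The following statements hold.*

*i. On every road, $T^R\le C\,T$.*

*ii. For a suitable triangle $K$ and a suitable road, $T^R=C\,T<\infty$. For this triangle, the ratio $C$ is also approached by rest-to-rest problems on $C^2$ paths with no speed limit between the endpoints.*

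*iii. If $K$ contains a point $(-t,\beta)$ with $|t|\le p\wedge q$, in particular if $(0,\beta)\in K$, then $T^R\le\frac32T$ on every road.*

*iv. If $K=[-q,p]\times[-\beta,\beta]$, then on every road*
$$T^R\le\sqrt{\frac{2\,(p\vee q)}{p+q}}\;T.$$
*For all $p,q,\beta>0$, this factor is attained, and it is approached on $C^2$ paths as in ii.*

We do not claim that the constant in *iii.* is optimal.

**Theorem 3.2.** *For every speed-dependent vehicle as in Definition 2.2 and every road, $T^R\le C\,T$. No smaller constant is valid for this class.*

Since the bounds hold path by path, they also apply when the path is optimized over a family and the return trip may use the reversal of any path in that family.

*Proofs of the results.* Parts *i.* and *iii.* of Theorem 3.1 are Proposition 5.7, and the inequality in *iv.* is Proposition 5.8. The inequality in Theorem 3.2 is Proposition 5.6. All claims of sharpness follow from Examples 1 and 2 and Proposition 5.9.

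## 4 Examples

The first two examples use the same road. Given $q\ge p>0$ and $\beta>0$, set
$$s_f=\frac1p+\frac1q,\qquad \mu^+(s)=ps\wedge q(s_f-s),\qquad k(s)=\begin{cases}\beta/\mu^+(s), & \text{if }1/p<s<s_f,\\ 0,&\text{otherwise.}\end{cases} \tag{6}$$
The path is a straight segment followed by a logarithmic spiral. If $K$ contains $(p,0)$ and $(-q,\beta)$, then $w=\mu^+$ is feasible, hence optimal, and $T=2s_f$.

**Example 1.** Let $K=[-q,p]\times[-\beta,\beta]$. A return profile satisfies $\phi\le\mu^+$, $\phi(s_f)=0$ and $-\phi'\le p$. Hence $\phi(s)\le ps\wedge p(s_f-s)$, and
$$\frac{T^R}T\ge\frac{4\sqrt{s_f/(2p)}}{2s_f}=\sqrt{\frac{2q}{p+q}}.$$
This is the factor in part *iv.* The case $p>q$ follows by mirror symmetry. The vehicle in the first example of [2] has $p=4$ and $q=10.5$, so its worst ratio is $1.203\ldots$, whereas uniform scaling gives $1.620\ldots$

**Example 2.** Let $K$ be the triangle with vertices $(p,0)$ and $(-q,\pm\beta)$. Its points satisfy $u\le p-(p+q)|n|/\beta$. On the spiral, put $x=s_f-s$ and $m=(p+q)/q$. A return profile satisfies
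$$\frac{d\phi}{dx}\le p-\frac{m\phi}x,\qquad\text{that is,}\qquad\frac d{dx}(x^m\phi)\le p\,x^m.$$
Integrating from $x=0$ gives $\phi\le r\mu^+$ on the spiral, where $r=p/(p+2q)$. On the segment we then have $\phi(s)\le ps\wedge(1+r-ps)$. Therefore
$$T^R\ge\frac2{q\sqrt r}+\frac2p\Big(\sqrt{2(1+r)}-\sqrt r\Big).$$
Since $p/q=2r/(1-r)$, dividing by $T=\frac2p\cdot\frac{1+r}{1-r}$ yields $T^R/T\ge g(r)$. For $q/p=(1-r_*)/(2r_*)=7.29\ldots$, this lower bound is $C$.

The same triangle satisfies Definition 2.2, with $\mathcal K=[0,\infty)\times K$ and $P\equiv p$.

**Example 3.** Consider a car with grip $a_0$, drag coefficient $c_d>0$, downforce coefficient $c_l\ge0$, maximal thrust $a_e\le a_0$ and power $W$, all per unit mass. Let $\bar w$ be its squared top speed, that is, the zero of $a_e\wedge(W/\sqrt w)-c_dw$. Set
$$\mathcal K=\Big\{(w,u,n):\ 0\le w\le\bar w,\ \sqrt{(u/2+c_dw)^2+n^2}\le a_0+c_lw\Big\},$$
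$$P(w)=2\max\big\{0,\ \big(a_e\wedge (W/\sqrt w)\big)-c_dw\big\}.$$
The set $\mathcal K$ is convex and (a)–(c) hold. By Theorem 3.2, the minimum lap times of this car in the two directions of any level circuit differ by a factor of at most $C$.

**Example 4.** The following variants show the role of the assumptions.

- *Convexity.* For $q>1$, let $K$ be the union of $[-q,1]\times\{0\}$, $\{0\}\times[-1,1]$ and $[-1/q,1/q]^2$. Consider a rest-to-rest road made of a segment of length $1$, an arc of curvature $1$ and length $\ell$, and a segment of length $1/q$. Then $T\le\ell+4$. On the way back, $\phi\le1/q$ along the arc, so $T^R\ge\ell\sqrt q$. The ratio is unbounded.
- *Left-right symmetry.* If the normal limits for left and right turns are $\beta_1$ and $\beta_2$, a periodic lap of a circle gives the ratio $\sqrt{\beta_1/\beta_2}$.
- *Independence of position.* Take a straight rest-to-rest road of length $2$ with $q=1$. Let $p=1$ on its first half and $p=\varepsilon<1$ on its second half. Then $T=4$ and $T^R\ge2/\sqrt\varepsilon$.
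- *Greatest acceleration at rest.* For $1<m<2\le q$, impose the convex constraints $w\le1$ and $-q\le w'\le m\,w^{1-1/m}$. Take a straight road with $s_f=1+1/q$ and $\mu^+(s)=s^m\wedge q(s_f-s)$. Then $\mu^+$ is feasible, while $\phi(s)\le(s\wedge(s_f-s))^m$. The resulting lower bound on $T^R/T$ tends to $2^{m/2}$ as $q\to\infty$. This exceeds $C$ for $m$ close to $2$.

## 5 Proofs

**Proposition 5.1.** *The maximum of $g$ on $[0,1]$ is attained at $r_*$ and equals $(6+r_*)\sqrt{r_*}$.*

*Proof.* We have
$$g'(r)=\frac1{2\sqrt r}-\frac{3+r}{\sqrt2\,(1+r)^{3/2}}.$$
This has the sign of $(1+r)^3-2r(3+r)^2=1-15r-9r^2-r^3$, which is decreasing on $[0,1]$. For $r=4\cos\theta-3$, the polynomial equals $-8-16\cos3\theta$, so it vanishes at $r_*\in(0,1)$. At $r=r_*$,
$$(1-r)\sqrt{\frac2{1+r}}=\sqrt r\;\frac{2(1-r)(3+r)}{(1+r)^2}=\sqrt r\,(5+r),$$
where both equalities follow from the cubic equation. ∎

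Propositions 5.2–5.5 concern a strictly positive function $w\in\mathcal W$ and involve neither the road nor the diagram. The first one solves equations of type (5). It is the usual construction of a reflected solution [9], written with the backward operator of [2].

**Proposition 5.2.** *Let $w\in\mathcal W$ be strictly positive, let $\gamma\in L^\infty(I)$, and let $P$ be Lipschitz on $[0,\infty)$. Set*
$$f(s,x)=\Big(1-\frac x{w(s)}\Big)P\Big(\sqrt{w(s)\,x}\Big)+\frac x{w(s)}\,\gamma(s).$$
*Assume that $r_0\in(0,1]$ satisfies*
$$f(s,r_0w(s))+r_0w'(s)\ge0\quad\text{a.e.} \tag{7}$$
*Then there is $\phi\in\mathcal W$ such that $r_0w\le\phi\le w$ and*
$$-\phi'\le f(s,\phi)\ \text{ a.e., with equality a.e. on }\{\phi<w\}. \tag{8}$$

*Proof.* Redefine $f(s,x)$ for $x\notin[r_0w(s),w(s)]$ as its value at the nearest endpoint of this interval. Then $f$ is bounded, and Lipschitz in $x$ with a constant $L$ independent of $s$.

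For $c\in J=[r_0w(s_f),w(s_f)]$ and a continuous function $\phi$, define
$$B_c(\phi)(s)=\Big(c+\int_s^{s_f}f(\xi,\phi(\xi))\,d\xi\Big)\wedge\min_{s\le y\le s_f}\Big(w(y)+\int_s^yf(\xi,\phi(\xi))\,d\xi\Big).$$
We have
$$|B_{c_1}(\phi_1)(s)-B_{c_2}(\phi_2)(s)|\le|c_1-c_2|+L\int_s^{s_f}|\phi_1-\phi_2|\,d\xi.$$
By Picard iteration and Gronwall's inequality, $B_c$ has a unique fixed point $\phi_c$, which depends continuously on $c$. Clearly, $\phi_c\le w$ and $\phi_c(s_f)=c$.

Let $G(s)=\int_0^sf(\xi,\phi_c(\xi))\,d\xi$. Then
$$(\phi_c+G)(s)=\big(c+G(s_f)\big)\wedge\min_{s\le y\le s_f}(w+G)(y).$$
The right-hand side is Lipschitz and nondecreasing. It is locally constant where it is smaller than $w+G$. This proves (8) for $\phi_c$.

Suppose that $\phi_c(s)<r_0w(s)$ at some point. Since $c\in J$, there is a first $s_1>s$ with $\phi_c(s_1)=r_0w(s_1)$. By (7) and (8), a.e. on $(s,s_1)$,
$$(\phi_c-r_0w)'=-f(\cdot,r_0w)-r_0w'\le0.$$
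This is impossible, since $\phi_c-r_0w$ is negative at $s$ and zero at $s_1$. Hence $\phi_c\ge r_0w$, and the redefinition of $f$ plays no role.

Finally, since $w(0)=w(s_f)$, the continuous map $c\mapsto\phi_c(0)$ sends $J$ into itself. Any of its fixed points gives the required $\phi$. ∎

**Proposition 5.3.** *Let $w\in\mathcal W$ be strictly positive. Let $P$ be strictly positive, nonincreasing and Lipschitz, with $w'\le P(w)$ a.e. Then there is $\phi\in\mathcal W$ such that $0<\phi\le w$, $\Psi(\phi)\le C\,\Psi(w)$ and, a.e.,*
$$(1-r)P(y)-r|w'|\ \le\ -\phi'\ \le\ (1-r)P(y)+rw',\qquad r=\frac\phi w,\quad y=\sqrt{w\phi}. \tag{9}$$

*Proof.* Apply Proposition 5.2 with $\gamma=w'$. Condition (7) holds as soon as $(1-r_0)P(\max w)\ge2r_0\|w'\|_\infty$. Inequalities (9) follow from (8) and from the fact that $\phi'=w'$ a.e. on $\{\phi=w\}$.

To estimate the time, consider
$$V(w,\phi)=2\sqrt{2(w+\phi)}-2\sqrt\phi-2C\sqrt w.$$
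With $\sigma=\sqrt{2/(1+r)}$, its partial derivatives are
$$V_w=\frac{\sigma-C}{\sqrt w},\qquad V_\phi=\frac{\sigma-r^{-1/2}}{\sqrt w}.$$
In particular, $V_\phi=0$ where $\phi=w$. So, when differentiating $V(w(s),\phi(s))$, we may replace $-\phi'$ by $f=P(y)-r(P(y)-w')$ a.e. on the whole of $I$. This gives
$$\sqrt w\;\frac{dV}{ds}=P(y)\big(r^{-1/2}-C\big)+\big(P(y)-w'\big)\big(C-g(r)\big).$$
Since $y\le w$, we have $P(y)\ge P(w)\ge w'$, and the last product is nonnegative. Therefore
$$\Psi(\phi)-C\,\Psi(w)\le\int_I\frac1{P(y)}\,\frac{dV}{ds}\,ds. \tag{10}$$
If $P$ is constant, the right-hand side vanishes because $w,\phi\in\mathcal W$.

For general $P$, set $D=V(y,y)-V(w,\phi)$, which vanishes on $\{\phi=w\}$. For $z\ge0$,
$$\frac d{dz}V(ye^z,ye^{-z})=\sqrt{ye^z}\,\big(g(e^{-2z})-C\big)\le0,$$
so $D\ge0$ on $I$. Moreover, (8) gives
$$(w\phi)'=-(w-\phi)P(y)<0\quad\text{a.e. on }\{\phi<w\}.$$
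Thus $y$, and with it $1/P(y)$, is nonincreasing on each interval of $\{\phi<w\}$.

Substitute $V(w,\phi)=V(y,y)-D$ in (10). The term $V(y,y)$ contributes the integral of the derivative of a function of $y$ alone. This is zero, since $y(0)=y(s_f)$. Integration by parts in the other term produces no boundary contribution, and we obtain
$$\Psi(\phi)-C\,\Psi(w)\le\int_ID\;\frac d{ds}\Big(\frac1{P(y)}\Big)\,ds\le0.\qquad∎$$

The next two propositions treat diagrams in which neither braking nor acceleration need dominate. The return profile must then be corrected from both sides. The time lost in each correction is controlled by a weight, and the two weights add up to one.

**Proposition 5.4.** *Let $p,q>0$ and $|t|\le p\wedge q$. Let $w\in\mathcal W$ be strictly positive, with $-q\le w'\le p$ a.e. Then there is $\phi\in\mathcal W$, with $0<\phi\le w$, such that, for $r=\phi/w$,*
$$-\phi'\le(1-r)p+r\big(w'\vee(-t)\big)\ \text{ a.e., with equality a.e. on }\{\phi<w\},$$
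*and*
$$\Psi(\phi)\le\Big(1+\frac\lambda2\Big)\Psi(w),\qquad\lambda=\frac{q+t}{p+q}.$$

*Proof.* Apply Proposition 5.2 with $P\equiv p$, $\gamma=w'\vee(-t)$ and $r_0=p/(p+q+t)$. Condition (7) holds because
$$(1-r_0)p+r_0(\gamma+w')\ge(1-r_0)p-r_0(t+q)=0.$$
Put $\rho=\sqrt r$ and $\delta=1-\rho^2$, and consider
$$U(w,\phi)=\frac{(\sqrt w-\sqrt\phi)^2}{\sqrt w},\qquad U_w=\frac\delta{2\sqrt w},\qquad U_\phi=-\frac{1-\rho}{\rho\sqrt w}.$$
Again, $U_\phi=0$ where $\phi=w$. So we may replace $-\phi'$ by $p-\rho^2(p-\gamma)$ in the chain rule. We obtain, a.e.,
$$p\big(\phi^{-1/2}-w^{-1/2}\big)=\frac{dU}{ds}+\frac{E(w')}{2\sqrt w},\qquad E(u)=2\rho(1-\rho)\big(p-(u\vee(-t))\big)-u\delta. \tag{11}$$

We claim that, for every $\rho\in[\sqrt{r_0},1]$,
$$E(u)\le\lambda(p-u)\qquad\text{for all }u\in[-q,p]. \tag{12}$$
For $\rho=1$ we have $E=0$, so let $\rho<1$. Both sides of (12) are affine on $[-q,-t]$ and on $[-t,p]$. It suffices to check the three endpoints. Note that $2\rho(1-\rho)=\delta-(1-\rho)^2$ and $p+t\ge0$.

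- For $u=p$, we have $E(p)=-p\delta\le0$.
- For $u=-q$, the bound $\delta\le1-r_0$ gives $E(-q)\le(p+t+q)\delta\le q+t=\lambda(p+q)$.
- For $u=-t$, we have $E(-t)=(p+2t)\delta-(p+t)(1-\rho)^2$. The inequality $\rho^2\ge r_0$ reads $(p+q)\rho^2\ge p-t\rho^2$, and $p-t\rho^2>0$. Hence
$$\lambda=1-\frac{p-t}{p+q}\ge1-\frac{(p-t)\rho^2}{p-t\rho^2}=\frac\delta{1-t\rho^2/p}\ge\delta\Big(1+\frac{t\rho^2}p\Big).$$
With $m=1+t/p\ge0$, it follows that
$$\frac{\lambda(p+t)-E(-t)}p\ge\delta(m-1)(m\rho^2-1)+m(1-\rho)^2=\delta(m\rho-1)^2+m\rho^2(1-\rho)^2\ge0.$$

This proves (12). Now integrate (11) over $I$. The integrals of $dU/ds$ and of $w'/\sqrt w$ vanish, so $p\,(\Psi(\phi)-\Psi(w))\le\frac12\lambda p\,\Psi(w)$. ∎

**Proposition 5.5.** *Under the assumptions of Proposition 5.4, there is $\phi\in\mathcal W$ such that $0<\phi\le w$, $\Psi(\phi)\le\frac32\Psi(w)$ and, a.e.,*
$$-(1-r)q+r\big(w'\wedge(-t)\big)\ \le\ -\phi'\ \le\ (1-r)p+r\big(w'\vee(-t)\big),\qquad r=\frac\phi w. \tag{13}$$

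*Proof.* Let $\phi_1$ be given by Proposition 5.4. Apply the same proposition to $w(s_f-\cdot)$, with $(q,p,-t)$ in place of $(p,q,t)$, and reflect the result. This gives $\phi_2\le w$ satisfying the left inequality of (13), with equality a.e. on $\{\phi_2<w\}$. The corresponding weight is $(p-t)/(p+q)=1-\lambda$.

Set $\phi=\phi_1\wedge\phi_2$. Almost everywhere on $\{\phi<w\}$, the value $-\phi'$ equals one of the two bounds in (13), and the left bound never exceeds the right one. Almost everywhere on $\{\phi=w\}$, we have $\phi'=\phi_1'=\phi_2'$, so both inequalities hold there too.

Finally, $\phi_1,\phi_2\le w$ implies $\phi^{-1/2}\le\phi_1^{-1/2}+\phi_2^{-1/2}-w^{-1/2}$. Hence
$$\Psi(\phi)\le\Big(1+\frac\lambda2+\frac{1-\lambda}2\Big)\Psi(w)=\frac32\,\Psi(w).\qquad∎$$

We now return to the vehicle, and allow profiles with stops.

**Proposition 5.6.** *For a speed-dependent vehicle as in Definition 2.2, $T^R\le C\,T$ on every road.*

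*Proof.* We may assume $T<\infty$. Let $w$ be feasible with $\Psi(w)<\infty$, so that $w>0$ a.e. For $0<\varepsilon\le1$, apply Proposition 5.3 to
$$w_\varepsilon=w+\varepsilon,\qquad P_\varepsilon(x)=P\big((x-\varepsilon)\vee0\big)+\varepsilon,$$
and call the result $\phi_\varepsilon$. By (9), these functions are uniformly Lipschitz. Along a sequence $\varepsilon\to0$, they converge uniformly to some $\phi\in\mathcal W$, and their derivatives converge weakly in $L^2$. Moreover, $\phi\le w\le\mu^+$.

The two bounds in (9) converge a.e. and boundedly, so (9) holds for $w$, $\phi$ and $P$. Since $\Psi(w_\varepsilon)\le\Psi(w)$, Fatou's lemma gives $\Psi(\phi)\le C\,\Psi(w)$.

It remains to check the acceleration constraints. By (b), (c) and convexity, $(0,P(y),0)\in\mathcal K$. By feasibility and (c), both $(w,w',kw)$ and $(w,-|w'|,kw)$ belong to $\mathcal K$ a.e. Inequalities (9) say that $(\phi,-\phi',k\phi)$ lies on the segment joining
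$$(1-r)(0,P(y),0)+r(w,-|w'|,kw)\quad\text{and}\quad(1-r)(0,P(y),0)+r(w,w',kw).$$
Hence it belongs to $\mathcal K$. Finally, $\phi\le y\le w$ gives $w'\le P(y)$, and then (9) gives $-\phi'\le P(y)\le P(\phi)$.

Thus $T^R\le C\,\Psi(w)$. Taking the infimum over $w$ concludes the proof. ∎

**Proposition 5.7.** *Parts i. and iii. of Theorem 3.1 hold.*

*Proof.* Let $(-t,\beta)\in K$, so that $-p\le t\le q$. By symmetry and convexity,
$$(-t,n)\in K\qquad\text{whenever }|n|\le\beta. \tag{14}$$

Suppose first that $|t|\le p\wedge q$, and let $w$ be feasible with $\Psi(w)<\infty$. Apply Proposition 5.5 to $w+\varepsilon$ and pass to the limit as in Proposition 5.6. This gives $\phi\in\mathcal W$ satisfying $\phi\le w$, (13) and $\Psi(\phi)\le\frac32\Psi(w)$. By (13), the point $(-\phi',k\phi)$ lies a.e. on the segment joining
$$(1-r)(-q,0)+r\big(w'\wedge(-t),\,kw\big)\quad\text{and}\quad(1-r)(p,0)+r\big(w'\vee(-t),\,kw\big).$$
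Both endpoints belong to $K$, by (14) and the feasibility of $w$. Hence $T^R\le\frac32T$. This proves *iii.*, and also *i.* in this case, since $\frac32<C$.

Otherwise, $t>p$ or $t<-q$. Mirror symmetry exchanges these two cases, so assume $t>p$. If $(u,n)\in K$ and $u>0$, then $-t<-u<u$. By (14) and convexity, $(-u,n)\in K$. Thus $\mathcal K=[0,\infty)\times K$ and $P\equiv p$ satisfy Definition 2.2, and Proposition 5.6 applies. ∎

**Proposition 5.8.** *If $K=[-q,p]\times[-\beta,\beta]$, then $T^R\le c\,T$ on every road, where $c^2=2(p\vee q)/(p+q)$.*

*Proof.* By mirror symmetry, assume $q\ge p$. Let $w$ be feasible, extend it periodically, and set
$$\phi(s)=\min_{y\ge s}\{w(y)+p(y-s)\}.$$
Then $\phi$ is periodic and $0\le\phi\le w$, with $\phi=w$ at the minimum points of $w$. Moreover, $\phi'=-p$ on $\{\phi<w\}$, and $-p\le\phi'=w'\le p$ a.e. on $\{\phi=w\}$. So $\phi$ is feasible for (4).

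To prove $\Psi(\phi)\le c\,\Psi(w)$, we may assume $w>0$: otherwise add $\varepsilon$ to both functions and use monotone convergence.

Consider the intervals that form $\{\phi<w\}$ on the circle $\mathbb R/s_f\mathbb Z$. Let $a_j^2>b_j^2$, with $a_j,b_j>0$, be the values of $w$ at the left and right endpoints of the $j$-th interval. Its length is $(a_j^2-b_j^2)/p$. We have
$$\Psi(\phi)=S_0+S,\qquad S_0=\int_{\{\phi=w\}}w^{-1/2}\,ds,\qquad S=\frac2p\sum_j(a_j-b_j).$$
Since $(\sqrt\phi)'$ has zero integral over a period,
$$\sum_j(a_j-b_j)=\int_{\{\phi=w\}}\frac{w'}{2\sqrt w}\,ds\le\frac p2S_0,$$
that is, $S\le S_0$.

On the $j$-th interval, $w$ lies below the function with the same endpoint values that first rises with slope $p$ and then falls with slope $-q$. The peak $h_j^2$ of this function satisfies
$$h_j^2-b_j^2=c^2(a_j^2-b_j^2).$$
Since $c\ge1$, we get $h_j\le ca_j$. Hence $h_j+b_j\le c(a_j+b_j)$, and so $h_j-b_j\ge c(a_j-b_j)$. The time spent by $w$ on the interval is therefore at least
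$$\frac{2(h_j-a_j)}p+\frac{2(h_j-b_j)}q=\frac{4(h_j-b_j)}{pc^2}-\frac{2(a_j-b_j)}p\ge\Big(\frac2c-1\Big)\frac{2(a_j-b_j)}p.$$
Summing over $j$ gives $\Psi(w)\ge S_0+(2/c-1)S$. Consequently,
$$c\,\Psi(w)-\Psi(\phi)\ge(c-1)(S_0-S)\ge0.\qquad∎$$

Road (6) has unbounded curvature and a variable speed limit. The last proposition shows that neither feature is needed to approach the extremal ratios. The speed limit is replaced by a sequence of short bends.

**Proposition 5.9.** *Let $K$ be as in Example 1 or 2, and let $T,T^R$ be the minimum times on road (6). There are rest-to-rest roads, with continuous curvature and $\mu^+=\infty$ on $(0,s_f)$, whose minimum times satisfy $\liminf_jT_j^R/T_j\ge T^R/T$.*

*Proof.* Let $w$ denote the function $\mu^+$ of (6). For $j\ge1$ and a small $\eta_j>0$, let $E_j$ be the union of $(1/p+\eta_j,s_f)$ and of $j$ open intervals of length $\eta_j/j$, centered at the points $i/(p(j+1))$, $i=1,\dots,j$.

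Define $w_j$ by $w_j(0)=0$, with slope $-q$ on $E_j$ and slope $p$ elsewhere. Since $E_j$ has measure $1/q$, the function $w_j$ coincides with $w$ before the first short interval and on $[1/p+\eta_j,s_f]$. Also, $|w_j-w|\le(p+q)\eta_j$. We can therefore choose $\eta_j\le1/j$ so small that $w_j>0$ on $(0,s_f)$ and $\Psi(w_j)\le T+1/j$.

Choose a continuous curvature $k_j$ that vanishes outside $E_j$ and satisfies $0\le k_j\le\beta/w_j$. Require $k_j=\beta/w_j$ at the $j$ centers and on $[1/p+2\eta_j,\,s_f-\eta_j]$. Then $(w_j',k_jw_j)\in K$ a.e., so $T_j\le T+1/j$. Moreover, $k_j=k$ outside a set of measure at most $4\eta_j$.

Let $\phi_j$ be return profiles on these roads with $\Psi(\phi_j)\le T_j^R+1/j$. They are uniformly Lipschitz and vanish at the endpoints. Pass to a subsequence that realizes $\liminf T_j^R$ and along which $\phi_j\to\phi$ uniformly.

By continuity, $k_j\phi_j\le\beta$ everywhere. So $\phi_j\le w_j$ on sets that become dense in $I$, and hence $\phi\le w$. Furthermore, $k_j\phi_j\to k\phi$ in measure and boundedly, while $\phi_j'\to\phi'$ weakly in $L^2$. Since $K$ is closed and convex, $(-\phi',k\phi)\in K$ a.e.

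Thus $\phi$ is a return profile on road (6), and Fatou's lemma gives $\liminf T_j^R\ge\Psi(\phi)\ge T^R$. ∎

## References

[1] J. E. Bobrow, S. Dubowsky, and J. S. Gibson. Time-optimal control of robotic manipulators along specified paths. *Int. J. Robotics Research*, 4:3–17, 1985.

[2] L. Consolini, M. Laurini, M. Locatelli, and A. Minari. A solution of the minimum-time velocity planning problem based on lattice theory. arXiv:1809.01959, 2018.

[3] L. Consolini, M. Locatelli, A. Minari, and A. Piazzi. An optimal complexity algorithm for minimum-time velocity planning. *Systems & Control Letters*, 103:50–57, 2017.

[4] J. M. Hollerbach. Dynamic scaling of manipulator trajectories. *J. Dynamic Systems, Measurement, and Control*, 106:102–106, 1984.

[5] T. Lipp and S. Boyd. Minimum-time speed optimisation over a fixed path. *Int. J. Control*, 87, 2014.

[6] A. Osękowski. *Sharp Martingale and Semimartingale Inequalities*. Birkhäuser, 2012.

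[7] H. Pham and Q.-C. Pham. A new approach to time-optimal path parameterization based on reachability analysis. *IEEE Trans. Robotics*, 34:645–659, 2018.

[8] F. Riesz. Sur un théorème de maximum de MM. Hardy et Littlewood. *J. London Math. Soc.*, 7:10–13, 1932.

[9] A. V. Skorokhod. Stochastic equations for diffusion processes in a bounded region. *Theory Probab. Appl.*, 6:264–274, 1961.

[10] I. Spasojevic, V. Murali, and S. Karaman. Asymptotic optimality of a time optimal path parametrization algorithm. arXiv:1904.04968, 2019.

[11] E. Velenis and P. Tsiotras. Minimum-time travel for a vehicle with acceleration limits: theoretical analysis and receding-horizon implementation. *J. Optim. Theory Appl.*, 138:275–296, 2008.

[12] D. Verscheure, B. Demeulenaere, J. Swevers, J. De Schutter, and M. Diehl. Time-optimal path tracking for robots: a convex optimization approach. *IEEE Trans. Automatic Control*, 54:2318–2327, 2009.
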